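# Seller Selection and Welfare in Crowdsensing Data Trading: From a Loss of $K/4$ to a Loss of $\ln\ln K$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CMAB-HS mechanism for Crowdsensing Data Trading (CDT) learns which $K$ sellers have the highest sensing qualities, and then lets a consumer, a platform and these sellers play a three-stage Stackelberg game. Its selection step is designed for sensing quality alone. In this paper, we ask how much of the gains from trade the selected team realizes, and how much of the loss can be recovered by dismissing sellers. We use the payoff functions of CMAB-HS, with known cost parameters, a finite limit on sensing time, non-binding price ranges, and a fixed bound on the ratio between the sellers' cost curvatures. As $K\to\infty$, the worst-case ratio of optimal welfare to equilibrium welfare is $(1/4+o(1))K$. On suitable instances, every policy with sublinear quality regret suffers this loss. However, every team contains a sub-team all of whose equilibria lose a factor of at most $(1+o(1))\ln\ln K$. For any fixed accuracy, such a sub-team can be found in polynomial time. No way of choosing sub-teams has a better guarantee, even in the leading constant.**

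***Index Terms*—Crowdsensing data trading, Stackelberg game, Price of anarchy, Seller selection**

## I. Introduction

In Crowdsensing Data Trading (CDT), a platform buys sensing time from mobile users and sells the aggregated data to a consumer. An, Xiao, Liu, Xie and Zhou [1] proposed the CMAB-HS mechanism for this market. In each round, a bandit policy selects $K$ sellers. The consumer then offers the platform a unit price, the platform offers the sellers a unit price, and each seller decides how long to work.

The two parts of this mechanism are analyzed separately in [1]: the selection has logarithmic regret in sensing quality, and the prices form a Stackelberg equilibrium. However, the team determines the supply curve on which both prices are set. Selection can therefore decide whether the market works at all.

Example: Nine sellers of equal quality can each supply one unit of time, and trading $S$ units creates a surplus of about $S(10-S)$. One seller is slightly cheaper than the others. Whatever the consumer offers, the platform either buys from the cheap seller alone or buys all nine units. The surplus is then at most about 9, while the optimum is about 25. If the cheapest seller is dismissed, the equilibrium surplus rises to about 25.

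This raises two questions. The first is how large the loss can be when the whole team trades. The second is how much of it can be removed by selection alone, with the pricing game unchanged. The second question is harder, because dismissals must steer two successive price setters, sellers are indivisible, and each dismissal changes the mean quality that the consumer values.

We answer both questions when the sellers' cost curvatures are within a fixed factor $\kappa$ of one another. Our contributions are as follows:

1) We prove that the worst-case loss of a team of $K$ sellers is $(1/4+o(1))K$. If sensing time is unlimited, it is $(1/4+o(1))\sqrt{\kappa K}$.
2) We design a pruning algorithm that uses the known cost parameters and reduces the loss to $(1+o(1))\ln\ln K$, for every equilibrium.
3) We prove that, with limited sensing time, no choice of sub-team can guarantee a loss below $\ln\ln K$.
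4) We transfer these bounds to the long-run welfare of the repeated market with unknown qualities.

The upper bounds are asymptotic, and we have not optimized their lower-order terms, which are large.

Sec. II gives the model. Sec. III develops the pruning mechanism, and Sec. IV proves the tight bounds. Sec. V discusses related works, and Sec. VI concludes.

## II. System Overview, Modeling, and Problems

### A. System Overview

We consider one round until Sec. IV-C. The quality $q_i\in(0,1]$ is the estimate used in that round.

**Definition 1 (Seller and Team).** Seller $i$ chooses a sensing time $\tau_i\in[0,T]$ at cost
$$C_i(\tau_i)=(a_i\tau_i^2+b_i\tau_i)q_i=\frac{\tau_i^2}{2w_i}+\beta_i\tau_i ,$$
where $w_i=1/(2a_iq_i)>0$ and $\beta_i=b_iq_i\ge0$. A team $X$ is a set of sellers, and $q_X$ is their mean quality. A team is *$\kappa$-balanced* if $w_{\max}\le\kappa w_{\min}$. A seller is *interior* if $0<\tau_i<T$.

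**Definition 2 (Trading Game).** The consumer posts a price $r$, the platform posts a price $p$, and the sellers of $X$ choose their times, with total $S$. The profits of the consumer, the platform and seller $i$ are
$$\phi_X(S)-rS,\qquad (r-p)S-\theta S^2-\lambda S,\qquad p\tau_i-C_i(\tau_i).$$
Here $\phi_X(S)=\omega\ln(1+q_XS)$, $\omega,\theta>0$ and $\lambda\ge0$. An *equilibrium* is a pure subgame-perfect equilibrium.

These are the payoffs of [1]. The closed forms given there concern interior sellers, whereas we enforce $\tau_i\in[0,T]$. Prices are unrestricted. An equilibrium exists by compactness, if the platform breaks ties in the consumer's favor. All equilibrium profits are nonnegative, since each party can refuse to trade.

**Definition 3 (Welfare and Loss).** Welfare is the sum of all profits. Let $\mathrm{OPT}(X)$ be its maximum over all sensing times, and let $W(X)$ be its infimum over equilibria. Define
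$$\Gamma_{\rm all}=\sup\frac{\mathrm{OPT}(\mathcal K)}{W(\mathcal K)},\qquad \Gamma_{\rm sub}=\sup\frac{\mathrm{OPT}(\mathcal K)}{\max_{X\subseteq\mathcal K}W(X)} .$$
The suprema range over all instances with finite $T$ and a $\kappa$-balanced team $\mathcal K$ of $K$ sellers with $\mathrm{OPT}(\mathcal K)>0$. A sub-team is always valued at its own mean quality.

### B. Modeling around the Optimum

Fix $\mathcal K$ with $\mathrm{OPT}=\mathrm{OPT}(\mathcal K)>0$. We omit the subscript $\mathcal K$, so that $q=q_{\mathcal K}$ and $\phi=\phi_{\mathcal K}$. Let $S^*$ be the optimal total time, and put $r^*=\phi'(S^*)$ and $p^*=r^*-\lambda-2\theta S^*$. By the first-order conditions, the optimal times are the sellers' responses to $p^*$.

We write prices as $r=r^*-x$ and $p=p^*-y$. Table I lists the resulting notation.

TABLE I: Major notations

| Variable | Description |
|---|---|
| $y_i=p^*-\beta_i$ | margin of seller $i$ |
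| $d_i(y)=\min\{T,w_i(y_i-y)_+\}$ | response of seller $i$ |
| $D_X=\sum_{i\in X}d_i$ | supply of $X$, with $D_{\mathcal K}(0)=S^*$ |
| $R_X(y)=yD_X(y)$, $\;h_X=\max_{y\ge0}R_X(y)$ | markdown revenue and height of $X$ |
| $\sigma_X=\int_0^\infty D_X$ | surplus of $X$ at $p^*$ |
| $\psi_X(D)=\phi_X(D)-r^*D$, $\;\psi^*=\psi(S^*)$ | consumer's surplus at $r^*$ |
| $\chi(D)=\theta D(2S^*-D)$, $\;\chi^*=\chi(S^*)$ | platform's surplus at $r^*,p^*$ |

With $D=D_X(y)$, the three profits become
$$xD+\psi_X(D),\qquad (y-x)D+\chi(D),\qquad \int_y^\infty d_i .$$
Hence $\mathrm{OPT}=\psi^*+\chi^*+\sigma$. Both $\psi$ and $\chi$ are concave, vanish at 0, and peak at $S^*$. Also, $\chi(D)\le2\theta S^*D$.

Let $\Omega(x)$ be the platform's optimal profit with the whole team, and let $\Omega_0=\Omega(0)$. Then $\Omega_0\ge\max\{h,\chi^*\}$.

Since $d_i$ is concave on $(-\infty,y_i]$,
$$d_i(z)\ge d_i(x)/2\quad\text{if } x\le z\le (x+y_i)/2. \tag{1}$$
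If $y_i>0$, then $yd_i(y)$ is strictly increasing on $[0,y_i/2]$, and
$$y_id_i(0)/2\le\sigma_i\le y_id_i(0)\le4h. \tag{2}$$

For any $X$, the bound $D_X(y)\le\min\{D_X(0),h/y\}$ shows that, if $\max_{i\in X}y_i\cdot D_X(0)\le A$ and $h\le h'\le A$, then
$$\sigma_X\le h'\,(1+\ln(A/h')). \tag{3}$$
Let seller 1 have the largest margin. Balancedness gives $d_i(0)\le\kappa d_1(0)$ for all $i$. Thus (2) and (3) yield
$$\sigma\le h\,(1+\ln(4\kappa K)). \tag{4}$$

## III. The Pruning Mechanism

We first describe the platform's behavior. We then treat three cases, according to where the optimal welfare lies. This section also allows $T=\infty$.

### A. The Platform's Response

**Lemma 4.** *Suppose that a best response of the platform buys $D>0$ and earns $\Pi$. Then $\Pi\ge D^2\big(\theta+\frac1{Kw_{\max}}\big)$. If some seller is interior, then $\Pi\le D^2\big(\theta+\frac1{w_{\min}}\big)$.*

*Proof.* Write $\Pi=\mu D$, where $\mu=r-p-\lambda-\theta D$. Buying $t$ less lowers the price by at least $t/(Kw_{\max})$. This earns at least $\big(\mu+t\theta+\frac t{Kw_{\max}}\big)(D-t)$.

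If a seller is interior and $t$ is small, buying $t$ more raises the price by at most $t/w_{\min}$. This earns at least $\big(\mu-t\theta-\frac t{w_{\min}}\big)(D+t)$. Neither expression exceeds $\Pi$, and letting $t\downarrow0$ proves both claims. □

**Lemma 5.** *Let $X\subseteq\mathcal K$, $x\le z$ and $D_X(x)\le S^*$. Every best response $y$ to $x$, with $D=D_X(y)$, satisfies $D\le S^*$. Moreover,*
$$D\ge D_X(z)\quad\text{or}\quad (y-x)D\ge(z-x)D_X(z).$$

*Proof.* If $D>S^*$, some $y'\in(y,x]$ has $D_X(y')=S^*$. Moving to $y'$ increases both $(y-x)D$ and $\chi(D)$, a contradiction.

If $D<D_X(z)\le S^*$, then $\chi(D)\le\chi(D_X(z))$. Comparing $y$ with $z$ gives the second alternative. □

### B. Securing the Platform's and the Consumer's Surplus

When $\Omega_0$ is a constant fraction of $\mathrm{OPT}$, no pruning is needed.

**Lemma 6.** *In every equilibrium of the whole team, the consumer's profit $\Phi$ satisfies $\Omega_0^2\le16\,\Phi\cdot\mathrm{OPT}$.*

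*Proof.* Let $Q(x)$ be the quantity that the platform's strategy buys at $x$. For $x\ge0$, Lemma 5 gives $Q(x)\le S^*$, so $xQ(x)\le\Phi$.

Fix $\Phi'>\Phi$. The function $\Omega$ is continuous, nonincreasing, and eventually zero. So we can choose $0=x_0<x_1<\cdots$ with $\Omega(x_k)=\Omega_0-2k\Phi'$, for as long as this value is positive. Let $z_k$ be the response to $x_k$, and let $Q_k=Q(x_k)$.

The platform could use $z_k$ against $x_{k+1}$. Therefore
$$x_{k+1}Q_k\ge\Omega(x_k)-\Omega(x_{k+1})=2\Phi'\ge2x_{k+1}Q_{k+1},$$
and so $Q_{k+1}\le Q_k/2$. It follows that $\sum_k\chi(Q_k)\le4\chi^*$.

The rectangles $[0,z_k]\times(Q_k/2,Q_k]$ with $z_k>0$ are disjoint and lie under the graph of $D_{\mathcal K}$. Hence $\sum_kz_kQ_k\le2\sigma$. Since $\Omega(x_k)\le z_kQ_k+\chi(Q_k)$, we obtain
$$\frac{\Omega_0^2}{4\Phi'}\le\sum_{k\ge0}(\Omega_0-2k\Phi')_+\le2\sigma+4\chi^*\le4\,\mathrm{OPT}.$$
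Let $\Phi'\downarrow\Phi$. □

When the consumer's surplus is large, we shrink the team until the platform cannot oversupply.

**Lemma 7.** *One can construct $X\subseteq\mathcal K$ with $W(X)\ge\psi^*/(64\sqrt\kappa)-h$.*

*Proof.* Put $u=\psi^*/(4S^*)$ and $P=\{i:y_i\le0,\ q_i\ge q\}$. Define $E$, $F$ and $x_0$ as follows:

- If $D_P(-u)\ge S^*/4$, let $E=\emptyset$, $F=\{i\in P:y_i>-u\}$ and $x_0=-2u$.
- Otherwise, let $E=P$, $F=\{i:y_i>0\}$ and $x_0=-u$.

In both cases, $D_E(x_0)<S^*/4\le D_F(x_0)$, and every $i\in F$ has $y_i\ge x_0+u$. Sort $F$ by decreasing quality. Let $F'$ be its shortest prefix with $D_{F'}(x_0)\ge S^*/4$, and let $X=E\cup F'$.

Either all members of $X$ have quality at least $q$, or all non-members have quality below $q$. So $q_X\ge q$, and $\psi_X(D)\ge\psi(D)\ge4uD$ on $[0,S^*]$. Thus an offer $x\ge x_0$ that induces $D\le S^*$ earns the consumer at least $2uD$. It suffices to exhibit one good offer.

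Case 1: $D_X(x_0)\le S^*$. Offer $x_0$, and take $z=x_0+u/2$. By (1), $D_X(z)\ge S^*/8$. Lemma 5 gives $D\ge S^*/8$ or
$$h+2uD\ge(y-x_0)D\ge uS^*/16.$$
Either way, $2uD\ge\psi^*/64-h$.

Case 2: $D_X(x_0)>S^*$. Offer an $x>x_0$ with $D_X(x)=S^*$. Let $i$ be the last member of $F'$. The other members of $X$ supply less than $S^*/2$, so $T\ge d_i(x)>S^*/2$. For $z=(x+y_i)/2$, we have $D_X(z)>S^*/4$ and $z-x\ge S^*/(4w_{\max})$.

If $D<S^*/4$, Lemma 5 gives $(y-x)D\ge S^{*2}/(16w_{\max})$. Then $0<D<T$, so some seller is interior. Lemma 4 and $\chi(D)\ge\theta D^2$ give $(y-x)D\le D^2/w_{\min}$. Hence $D\ge S^*/(4\sqrt\kappa)$ in all cases, and $2uD\ge\psi^*/(8\sqrt\kappa)$. □

### C. Securing the Sellers' Surplus

In the remaining case, the welfare is spread over many scales of margins, and the consumer may prefer a low price at which most of them are lost. We thin these scales so that their heights rise slowly to a common level. We then keep one slightly higher group at the end, which draws the price past all of them.

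Fix $\epsilon\le1/100$ with $1/\epsilon$ an integer, and put $\delta=\epsilon^3$. The symbols $C$ and $C_1$ denote constants depending only on $\epsilon$ and $\kappa$. The constant $\eta\in(0,\epsilon/(128\sqrt\kappa)]$ is chosen sufficiently small in terms of $\epsilon$ and $\kappa$. We rescale money so that $\mathrm{OPT}=1$, and assume
$$\Omega_0\le\eta,\qquad \psi^*\le\epsilon. \tag{5}$$
Then $h,\chi^*\le\eta$ and $\sigma\ge1-2\epsilon$.

**Blocks.** Let $y_a>0$ and $s_a=\min\{T,w_{\min}y_a\}$ satisfy $Ky_as_a=\epsilon^{-2}$. By (3), the sellers with $y_i\le2y_a$ have surplus at most $\eta(1+\ln(4\kappa\epsilon^{-2}/\eta))$. Those with $y_i\le2\theta S^*$ have surplus at most $2\chi^*\le2\eta$. Set both groups aside, which costs at most $\epsilon$ when $\eta$ is small.

Partition the other sellers into layers by $y_i\in(\delta^{j+1},\delta^j]$, $j\in\mathbb Z$. Set aside the residue class of $j$ modulo $1/\epsilon$ that has the least surplus. The nonempty groups of sellers between consecutive removed layers are the *blocks*. They are ordered by decreasing margins, and $\sum_G\sigma_G\ge1-4\epsilon$.

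Let $m_G$ and $\bar m_G$ be the least and greatest margins in a block $G$. Then $\bar m_G\le\delta^{-1/\epsilon}m_G$, and every later block $G'$ has $\bar m_{G'}\le\delta m_G$. By (2), $y_1s_a\le4h\le1$, so all block margins lie in $(2y_a,\epsilon^2Ky_a]$. Hence $K\ge2$, and there are at most $1+\ln K$ blocks.

By (1), every $Y\subseteq G$ satisfies
$$D_Y(0)\le2D_Y(m_G/2)\le4h_Y/m_G. \tag{6}$$
In particular, $h_G\le\sigma_G\le Ch_G$. Let $z_G$ maximize $R_G$, so that $m_G/2\le z_G\le\bar m_G$. Finally, put $g=3+\log_{1+\delta}(2\delta^{-1/\epsilon})$.

**Lemma 8.** *Let $G$ be a block, $f\in[0,1]$ and $\hat\sigma=\max_{i\in G}\sigma_i$. One can construct $Y\subseteq G$ with*
$$h_Y\le(1+\delta)fh_G,\qquad R_Y(z_G)\ge fh_G-g\hat\sigma,\qquad \sigma_Y\ge f\sigma_G-g\hat\sigma .$$

*Proof.* Consider the grid points $(1+\delta)^lm_G/2\le\bar m_G$, $l\ge0$. Let $\xi\in[0,1]^G$ satisfy $\sum_i\xi_i\sigma_i=f\sigma_G$, and also $\sum_i\xi_id_i(y)=fD_G(y)$ at $z_G$ and at every grid point. The constant vector $f$ is feasible, and there are at most $g$ equations. So a vertex of this polytope has at most $g$ fractional coordinates.

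At such a vertex, let $Y=\{i:\xi_i=1\}$. The lower bounds follow from $yd_i(y)\le\sigma_i$. For the upper bound, $R_Y\le fh_G$ on the grid. It grows by a factor of at most $1+\delta$ before the next grid point, is nondecreasing on $[0,m_G/2]$, and vanishes above $\bar m_G$. □

**The sub-team $X_H$.** Given $H\in(0,\eta]$, list the blocks with $h_G\ge H$. Skip the first $\nu=\lceil\ln(4\kappa\eta g/(\delta H))\rceil$ of them, and call the rest $B_1,\dots,B_n$. We abbreviate $m_{B_j},\bar m_{B_j},z_{B_j}$ to $m_j,\bar m_j,z_j$. By (2), each seller in these blocks has
$$\sigma_i\le\kappa\delta^\nu y_1d_1(0)\le\delta H/g .$$

If $n\le1$, let $X_H=\mathcal K$. Otherwise, put $H_j=(1-6\epsilon)H\min\{1,j\delta\}$. For each $j<n$, Lemma 8 with $f=H_j/h_{B_j}$ gives $X_j\subseteq B_j$ such that
$$h_{X_j}\le H_j+\delta H\le H,\qquad R_{X_j}(z_j)\ge H_j-\delta H,\qquad \sigma_{X_j}\ge H_j\frac{\sigma_{B_j}}{h_{B_j}}-\delta H. \tag{7}$$
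Put $z=z_n$, and note that $z\ge\max\{y_a,\theta S^*\}$. The *body* is $B=X_1\cup\dots\cup X_{n-1}$. The *tail* consists of all sellers of $\mathcal K$ with $y_i\le z/\epsilon$. These sets are disjoint, and $X_H$ is their union.

For a suitable constant $C_1$, define
$$V(H)=H\sum_{G:\,h_G\ge H}\frac{\sigma_G}{h_G},\qquad \Lambda(H)=(1-7\epsilon)V(H)-C_1H\Big(1+\ln\frac\eta H\Big).$$

**Lemma 9.** *Assume (5). If $\mathrm{OPT}(\mathcal K\setminus X_H)<1$, then $W(X_H)\ge\Lambda(H)$.*

*Proof.* Each term of $V(H)$ lies between $H$ and $CH$. If $n\le1$, there are at most $\nu+1$ terms, so $\Lambda(H)\le0$ for large $C_1$. Now assume $n\ge2$, and write $X=X_H$.

*Step 1: the shape of $R_X$.* By (6) and the separation of blocks,
$$D_B(0)\le\sum_{j<n}\frac{4H}{m_j}\le\frac{5\delta H}{z}. \tag{8}$$
By (1), the members of $B_n$ with margin above $z/\epsilon$ supply at most $2D_{B_n}(z/(2\epsilon))\le4\epsilon h_{B_n}/z$ at $z$. The rest of $B_n$ lies in the tail, so
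$$R_X(z)\ge(1-4\epsilon)H. \tag{9}$$

Next, suppose that $y\ge z/\epsilon$ and $D_X(y)>0$. Only the body supplies at $y$. Let $j<n$ be the largest index with $y\le\bar m_j$. Then (6) and (7) give
$$R_X(y)\le h_{X_j}+y\sum_{l<j}\frac{4H}{m_l}\le H_j+6\delta H<(1-5\epsilon)H. \tag{10}$$

*Step 2: the mean quality.* We claim that $\zeta:=\omega(q-q_X)_+\le\epsilon z/2$. We may assume $q_X<q$, so that $Z=\mathcal K\setminus X$ is nonempty and $q_Z>q$.

Each $i\in Z$ has $y_i>y_a$. Hence $d_i(0)\ge s_a$ and $\sigma_i\ge1/(2\epsilon^2K)$, which implies $|Z|\le K/2$. Let each member of $Z$ work for time $s_a$, with total $S_Z\le S^*$. Under the valuation $\phi$ and the prices $r^*,p^*$, every party then has nonnegative profit. Therefore
$$\omega\ln\frac{1+q_ZS_Z}{1+qS_Z}\le\mathrm{OPT}(Z)<1 .$$

We have $\omega\ge r^*S^*\ge\sigma\ge1/2$. We also have $qS^*\le1$, since otherwise $\psi^*\ge\omega(\ln2-\frac12)>\epsilon$. Thus
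$$\omega(q_Z-q)S_Z\le2\omega(e^{1/\omega}-1)\le8.$$
Using $|X|(q-q_X)=|Z|(q_Z-q)$, we obtain $\zeta\le16/(Ks_a)=16\epsilon^2y_a\le\epsilon z/2$, as claimed.

The derivative of $v/(1+vD)$ in $v$ lies in $(0,1]$. Consequently,
$$\psi_X'\ge-\zeta\quad\text{on }[0,S^*]. \tag{11}$$

*Step 3: low prices earn the consumer little.* Suppose that an equilibrium outcome $(x,y)$ has $y\ge z/\epsilon$, and let $D=D_X(y)$. We claim that $xD\le22\delta H$.

We may assume $x,D>0$. By (8) and $\theta S^*\le z$, we have $\chi(D)\le2zD\le10\delta H$. The platform's profit is nonnegative, so $x\le y+2z\le2y$ and $xD\le R_X(y)+\chi(D)$.

Take $j$ as in (10). If $j=1$, this gives $xD\le17\delta H$. If $j>1$, the platform could choose $z_{j-1}\ge y/(2\delta)$. By (7), it would earn at least
$$(1-4\delta)R_X(z_{j-1})\ge H_{j-1}-5\delta H .$$
Hence $xD\le H_j+16\delta H-H_{j-1}+5\delta H\le22\delta H$.

*Step 4: a profitable deviation.* Let the consumer offer $x'=\epsilon z$ instead, inducing $y'$ and $D'$. By Lemma 5 and (9), $D'\le S^*$, and
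$$D'\ge(1-4\epsilon)H/z\quad\text{or}\quad y'D'\ge(1-5\epsilon)H.$$
In the second case, (10) forces $y'<z/\epsilon$. In both cases, $D'\ge\epsilon H/(2z)\ge D$. By (11), the consumer gains at least
$$(x'-\zeta)D'-xD\ge\epsilon^2H/4-22\epsilon^3H>0 .$$
This is a contradiction, so every equilibrium has $y<z/\epsilon$.

*Step 5: welfare.* By (8), the body now earns at least
$$\sigma_B-(z/\epsilon)D_B(0)\ge\sigma_B-H.$$
By (7), $\sigma_B$ contains a $(1-7\epsilon)$ fraction of every term of $V(H)$, with at most $\nu+1+1/\delta$ exceptions. Since $\nu\le C+\ln(\eta/H)$, the lemma holds with a constant $C_1$ that does not depend on $\eta$. □

**Lemma 10.** *Assume (5). Some block $G$ satisfies $\Lambda(h_G)\ge(1-12\epsilon)/\ln(1+\ln K)$.*

*Proof.* Let $H_0=\eta/(1+\ln K)$. There are at most $1+\ln K$ blocks, so
$$\int_{H_0}^\eta V(H)\frac{dH}H=\sum_G\frac{\sigma_G}{h_G}(h_G-H_0)_+\ge1-4\epsilon-C\eta .$$
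The subtracted term of $\Lambda$ contributes at most $2C_1\eta$ to the corresponding integral. For small $\eta$, it follows that $\int_{H_0}^\eta\Lambda(H)\,dH/H\ge1-12\epsilon$. The interval has measure $\ln(1+\ln K)$ under $dH/H$, so some $H$ attains the stated bound.

Finally, $\Lambda$ is convex between consecutive heights and jumps down just after each height. It tends to 0 at 0 and is negative above the largest height. Its positive maximum is therefore attained at a height. □

### D. The Detailed Algorithm

**Algorithm 1: Prune($\mathcal K$), with parameters $\epsilon,\kappa$**

1. If $\mathrm{OPT}(\mathcal K)=0$, return $\mathcal K$. Otherwise, normalize $\mathrm{OPT}(\mathcal K)=1$ and compute $S^*$, the margins, $\Omega_0$ and $\psi^*$.
2. If $\Omega_0>\eta$, return $\mathcal K$.
3. If $\psi^*>\epsilon$, return the sub-team of Lemma 7.
4. Form the blocks, choose the height $H$ maximizing $\Lambda$, and build $X_H$.
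5. If $\mathrm{OPT}(\mathcal K\setminus X_H)\ge1$, return Prune($\mathcal K\setminus X_H$).
6. Return $X_H$.

Step 5 handles the case in which the dismissed sellers carry the team's quality. It passes to a smaller team whose optimum is at least as large, so it occurs fewer than $K$ times.

The other steps require sorting, solving piecewise quadratic problems in one variable, and finding vertices of polytopes with at most $g$ equations. For fixed $\epsilon$ and $\kappa$, the algorithm uses polynomially many real operations, including square roots and logarithms.

### E. An Illustrative Example

The following instance formalizes the example of Sec. I. For $K\ge2$ and small $\gamma>0$, let
$$T=1,\quad q_i=\gamma,\quad \omega=2\gamma^{-2},\quad \lambda=0,\quad \theta=\gamma^2,\quad w_i=\gamma^{-2}.$$
Let $\beta_1=2/\gamma-K-1$, and let $\beta_i=\beta_1+\gamma$ for $i\ge2$. The small qualities are only a choice of time unit.

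For fixed $K$, every allocation with total time $S$ has welfare $S(K+1-S)+O(\gamma)$. Hence $\mathrm{OPT}\to(K+1)^2/4$ as $\gamma\to0$.

Suppose that a best response buys $D\in(1,K)$. Then one of the sellers $2,\dots,K$ works. If this seller is at capacity, then every seller works, and $D<K$ makes someone interior. Otherwise, this seller is itself interior. By Lemma 4, the platform earns at most $2K^2\gamma^2$.

However, $r\ge p>\beta_1+\gamma$. So buying one unit at price $\beta_1+\gamma^2$ earns more than $\gamma-2\gamma^2$, a contradiction for small $\gamma$. The platform thus always buys $D\in[0,1]\cup\{K\}$, and welfare is at most $K+O(\gamma)$. For fixed $\gamma$, this argument survives sufficiently small perturbations of the qualities.

Now let $K\ge3$ and dismiss seller 1. The platform's problem becomes strictly concave in $D$. The consumer can induce $D=(K+1)/2$ at price $\beta_2+O(\gamma^2)$, so the equilibrium welfare is $\mathrm{OPT}-O(\gamma)$.

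## IV. Performance Analysis

### A. The Loss of the Whole Team

**Theorem 11.** *For fixed $\kappa$ and $K\to\infty$, we have $\Gamma_{\rm all}=(1/4+o(1))K$. For $T=\infty$, the corresponding supremum is $(1/4+o(1))\sqrt{\kappa K}$.*

*Proof.* *Upper bound.* Let $J=\max\{K,\sqrt{\kappa K}\}$ for finite $T$, and let $J=\sqrt{\kappa K}$ for $T=\infty$.

Suppose that $Q^-<Q^+$ are both best-response quantities at one offer. By Lemma 4, their common profit is positive, so $Q^->0$. If $Q^-\ge T$, then $Q^+\le KT\le KQ^-$. Otherwise, some seller is interior at $Q^-$, and Lemma 4 gives
$$\Big(\frac{Q^+}{Q^-}\Big)^2\le\frac{\theta+1/w_{\min}}{\theta+1/(Kw_{\max})}\le\kappa K.$$
Thus $Q^+\le JQ^-$ in both cases.

Fix an equilibrium with consumer profit $\Phi$ and platform quantities $Q(x)$. Adding the optimality inequalities at two offers shows that $Q$ is nonincreasing. If $x<0$ and $Q(x)\le S^*/2$, then
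$$|x|S^*\le\Omega(x)\le\Omega_0+|x|S^*/2.$$
Hence $x^\circ=\inf\{x:Q(x)\le S^*/2\}$ is at least $-2\Omega_0/S^*$.

Let $Q^-\le S^*/2\le Q^+$ be the one-sided limits of $Q$ at $x^\circ$. By continuity, both are best-response quantities at $x^\circ$. Moreover, $U(D)=x^\circ D+\psi(D)$ satisfies $U(Q^\pm)\le\Phi$.

If $Q^+\le S^*$, then $\Phi\ge\psi^*/2-2\Omega_0$. Otherwise, $Q^-<S^*<Q^+$. The function $U(D)/D$ is convex, because $\ln(1+qD)/D=\int_0^q dv/(1+vD)$. Bounding it by its chord gives
$$\psi^*-2\Omega_0\le U(S^*)\le\Phi\,\frac{S^*(Q^-+Q^+-S^*)}{Q^-Q^+}\le\Phi\,\frac{(J+1)^2}{4J}.$$

Put $A=\max\{2,(J+1)^2/(4J)\}$. In both cases, $\psi^*\le A\Phi+4\Omega_0$. Together with (4), this gives
$$\mathrm{OPT}\le A\Phi+(6+\ln(4\kappa K))\,\Omega_0.$$
Substituting Lemma 6 and solving the quadratic inequality yields
$$\sqrt{\mathrm{OPT}/\Phi}\le\sqrt A+4\,(6+\ln(4\kappa K)).$$
Since welfare is at least $\Phi$, both upper bounds follow.

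*Lower bound.* For finite $T$, Sec. III-E gives $\Gamma_{\rm all}\ge(K+1)^2/(4K)$.

For $T=\infty$, put $\rho=1+\kappa(K-1)$. Modify that instance by taking $\theta=\gamma^3$ and $\beta_1=2/\gamma-\sqrt\rho-1$. For $i\ge2$, take $w_i=\kappa\gamma^{-2}$ and $\beta_i=\beta_1+\Delta\rho/(\rho-1)$. The platform's profit at quantity $D$ is then
$$\max\{(r-\beta_1)D-A_1D^2,\ (r-\beta_1-\Delta)D-A_2D^2\},$$
where $A_1=\gamma^2+\gamma^3$ and $A_2=\gamma^2/\rho+\gamma^3$.

Choose $\Delta=2A_1-2\sqrt{A_1A_2}$. At $r=\beta_1+2A_1$, the best responses are exactly $1$ and $\sqrt{A_1/A_2}$, and the latter tends to $\sqrt\rho$. By monotonicity, no offer induces a quantity between them.

The greatest welfare at total time $S$ is concave in $S$. It converges locally uniformly to $S(\sqrt\rho+1-S)$. Hence the loss is at least $(\sqrt\rho+1)^2/(4\sqrt\rho)$ in the limit. □

### B. The Loss of the Best Sub-Team

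**Theorem 12.** *For every $\kappa$-balanced team of $K\ge2$ sellers, Algorithm 1 returns a sub-team $X$ with*
$$W(X)\ge\min\Big\{\frac{\eta^2}{16},\ \frac{1-12\epsilon}{\ln(1+\ln K)}\Big\}\,\mathrm{OPT}(\mathcal K), \tag{12}$$
*where $\eta>0$ depends only on $\epsilon$ and $\kappa$. Conversely, $\Gamma_{\rm sub}\ge\ln\ln K$, even for sellers with equal qualities and equal curvatures. Hence $\Gamma_{\rm sub}=(1+o(1))\ln\ln K$ for every fixed $\kappa$.*

*Proof.* *Guarantee.* Recursion preserves balancedness, does not increase the team size, and does not decrease the optimum. So it suffices to examine the last call.

A return in Step 2 gives $\eta^2/16$ by Lemma 6. A return in Step 3 gives $\epsilon/(64\sqrt\kappa)-\eta\ge\eta$ by Lemma 7. A return in Step 6 gives the second term of (12) by Lemmas 9 and 10. Letting $K\to\infty$ and then $\epsilon\to0$ proves the asymptotic upper bound.

*Lower bound.* Let $\mathcal H_i$ be the $i$-th harmonic number, and let $v_i=1/(i\mathcal H_i)$. Take
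$$T=1,\quad q_i=\theta=\gamma,\quad \omega=w_i=1/\gamma,\quad \lambda=0,\quad \beta_i=1-v_i .$$
As $\gamma\to0$,
$$\mathrm{OPT}\to\sum_{i\le K}v_i\ge\sum_{i\le K}\ln\frac{\mathcal H_{i+1}}{\mathcal H_i}=\ln\mathcal H_{K+1}\ge\ln\ln K .$$

Fix a sub-team $X$ and a sequence of equilibria with positive trade, along which $\gamma\to0$. Since $\phi_X(S)\le S$, their prices satisfy $0\le p\le r\le1$. Pass to a subsequence with limiting prices $p$ and $r$.

Let $u_1>\dots>u_n$ be the values $v_i$, $i\in X$, that are at least $1-p$. Eventually only these sellers work. So welfare is at most $\sum_ju_j$, and the platform's limiting profit is at most $(r-1+u_n)n$.

For small $\gamma$, the price $1-u_j+\gamma$ buys exactly $j$ units. Hence $(r-1+u_j)j\le(r-1+u_n)n$. Since $r\le1$, we get
$$ju_j\le nu_n\le nv_n=1/\mathcal H_n .$$
Summing the resulting bounds on $u_j$ gives $\sum_ju_j\le1$. There are finitely many sub-teams, so every equilibrium of every sub-team has welfare at most $1+o(1)$. □

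The lower bound covers all equilibria, so neither favorable tie-breaking nor random selection can improve the guarantee.

### C. Online Performance Analysis

We now return to the repeated market, with $M>K$ sellers and finite $T$. A selected seller yields independent quality samples from a fixed distribution on $(0,1]$. As in [1], each round's payoffs are defined by the current sample means. *Regret* is the expected shortfall in total selected quality.

Assume that the team with the $K$ highest true qualities is unique. Let $\mathrm{OPT}^\circ$ be its optimal welfare at those qualities.

**Theorem 13.** *Let $K\ge2$.*

*(i) For every $\alpha>0$, there is an instance with a 1-balanced top team on which every policy that selects $K$ sellers per round and has regret $o(N)$ over $N$ rounds has limiting expected average welfare at most*
$$\Big(\frac{4K}{(K+1)^2}+\alpha\Big)\mathrm{OPT}^\circ.$$

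*(ii) There is a policy selecting at most $K$ sellers per round with the following property. If the top team is $\kappa$-balanced, then almost surely the lower limit of its average welfare is at least the right side of (12), with $\mathrm{OPT}^\circ$ in place of $\mathrm{OPT}(\mathcal K)$ and $\eta=\eta(\epsilon,2\kappa)$.*

*Proof.* (i) Use the team of Sec. III-E, and add sellers of quality $\gamma/2$. Sublinear regret means that other teams are selected in $o(N)$ rounds in expectation.

By the strong law of large numbers, the top team is almost surely selected only finitely often with estimates outside a given neighborhood of the truth. By bounded convergence, these rounds also number $o(N)$ in expectation. In all remaining rounds, Sec. III-E bounds welfare by $K+O(\gamma)$. Welfare is uniformly bounded, so the claim follows for small $\gamma$.

(ii) In rounds whose index is a perfect square, select sellers in cyclic order. In every other round, take the $K$ highest estimates. If this team is $2\kappa$-balanced, apply Algorithm 1 with parameter $2\kappa$, and otherwise keep the whole team.

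All estimates converge almost surely. Hence the team passed to the algorithm is eventually the top team, is $2\kappa$-balanced, and has optimum tending to $\mathrm{OPT}^\circ$. The square rounds have density zero, so Theorem 12 gives the claim. □

Part (i) applies to CMAB-HS, whose regret on a fixed instance is $O(\ln N)$ [1, Theorem 19]. It also applies to the benchmark in [1] that knows the qualities in advance.

## V. Related Works

We review the related works in two aspects.

**Efficiency of successive pricing:** The loss from successive markups goes back to Spengler [2]. Perakis and Roels [3] bound the price of anarchy of price-only supply contracts. Adida, Bakshi and DeMiguel [4] study retailer-led chains with intermediaries, and find that a smaller supply base can raise intermediary profit. Kremer and Snyder [5] identify Zipf demand as the worst case for a monopolist's share of surplus, and (4) is a bound of this familiar type. Babaioff, Blumrosen and Nisan [6] give tight bounds for two simultaneous price setters selling complements. These works do not give the worst-case welfare of the best sub-team. Theorem 11 also involves a different source of loss: the platform's supply jumps over the quantities that the consumer wants.

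**Shaping a market:** Equal-revenue curves are central to market segmentation [7] and to buyer-optimal value distributions [8]. Pang et al. [9] study access control on Cournot platforms. The closest work is that of Li [10], who characterizes the exclusion of consumers from a monopoly market that maximizes consumer surplus. That construction also flattens a revenue curve, and Li shows that exclusion cannot raise total surplus under log-concave value densities.

Our thinning shares the flattening idea, but it addresses a worst-case welfare guarantee with indivisible sellers, two price setters and a team-dependent valuation. We are not aware of an earlier doubly logarithmic bound for this problem. The deletion of periodic layers follows Baker's shifting technique [11]. Lemma 8 uses the standard linear-algebraic rounding idea found, for example, in [12].

## VI. Conclusion

In this paper, we determine what seller selection is worth in the CMAB-HS trading game when cost curvatures have a bounded ratio and sensing time is limited. Keeping the $K$ best sellers loses a worst-case factor of $(1/4+o(1))K$ in welfare, and accurate learning does not prevent this. Dismissing some of them reduces the worst-case factor to $(1+o(1))\ln\ln K$, which is optimal. The algorithm relies on known cost parameters and gives up the requirement of exactly $K$ sellers per round. Whether the same guarantee is possible with privately known costs remains open.
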